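# Identifying hidden players in discrete-time indefinite linear-quadratic games from state trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) attributes an observed trajectory to one decision maker, and inverse game theory usually assumes that the players are known and that their inputs can be told apart. We consider finite-horizon linear-quadratic games in feedback Nash equilibrium, where an unknown number of players share the inputs of a known controllable system and only noisy states are observed. Each player pays for its own input and has a nonzero, possibly indefinite, quadratic state cost. First, we let the observer announce feedback gains of its own. Finitely many random gains then determine the number of players and the cost of each, up to unavoidable equivalences. This holds simultaneously for all well-posed games with at most $p$ players that satisfy a curvature condition, which is automatic for positive semi-definite costs. A horizon of $4n+3+2\log_2p$ suffices, where $n$ is the state dimension. Neither the logarithmic order nor the constant in the curvature condition can be improved. Next, we treat fully actuated systems with unit control weights, for almost all parameter values and long enough horizons. There, passive observation determines the true number of players as the least number consistent with the data, and for $n\ge2$ one known open-loop input sequence determines their costs. For this class, with $n\ge2$, we also construct a linear-algebraic estimator from several open-loop sequences. Its error is of order $M^{-1/2}$ in the number $M$ of trials.

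## 1 Introduction

A common way to model purposeful behaviour is to assume that it minimizes a cost, and to infer that cost from observations. This is Inverse Optimal Control (IOC), which goes back to Kalman [10]. In finite-horizon linear-quadratic problems, the time variation of the optimal gain makes the state cost identifiable [19], and it can carry information about the dynamics as well [4, 17]. Zhang and Ringh [18] proved identifiability, and gave a consistent convex estimator, for a single agent with an indefinite cost and noisy observations. They apply this to a pursuit-evasion game. The pursuer makes predictable "dummy" moves, so that the evader faces a one-player problem and its cost can be learned.

That example raises a more basic question. The pursuer and the evader enter the dynamics through the same input matrix. If both optimize, an observer of the state sees only the sum of their inputs. The same happens when several people carry one object, or when several firms draw on one stock, and the number of participants may then be unknown too. Can the state reveal how many players there are, and what each of them wants? For open-loop equilibria it cannot, since only the sum of the state costs matters (Remark 3.3).

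Work on inverse games has largely assumed this difficulty away. The characterizations in [6, 8, 9, 14] start from the feedback law of each player, which is either given or estimated from that player's input. Li et al. [11] fit feedback games with a known list of players to state data, and show that different costs can fit exactly [11, Prop. 1]. Hidden agents have also been counted empirically by model selection [5]. We know of no earlier theorem that recovers the number of players and their individual costs from the state of a linear-quadratic game with shared inputs.

We show that feedback equilibria do reveal the players. Our contributions are the following.

1. For every controllable system with invertible $A$, almost every choice of sufficiently many dummy feedback gains identifies *all* regular games with at most $p$ players (Theorem 4.1). Regularity is the curvature condition (7). The control weights and actuators of the players are unknown, and players may be identical. The horizon needed is logarithmic in $p$. This order and the constant in (7) are sharp (Proposition 4.5).
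2. For invertible $B$, unit control weights and almost all parameters, no dummy feedback is needed (Theorem 4.8). Passive observation over $p+1$ time points excludes all games with fewer players, and leaves finitely many candidates for the quadratic costs. If $n\ge2$, one generic known input sequence and a longer horizon give uniqueness among games with at most $p$ players.
3. In the setting of item 2 with $n\ge2$, we construct an estimator that uses open-loop dummy moves and matrix decompositions of polynomial size. It finds the number of players, and their costs at rate $M^{-1/2}$ (Theorem 5.1). For the setting of item 1 we give a consistent but nonconvex estimator (Proposition 5.2).

The mechanism is that, once the closed loop is known, the Riccati recursions of the players decouple, and each is quadratic. The state therefore records sums of high powers of the individual costs.

Several of our tools are borrowed. The Wronskian argument for powers of polynomials follows Newman and Slater [13], and the count of experiments follows Sontag [15]. The estimator combines a Hankel factorization [7] with splitting by a random element of a matrix algebra [12]. The idea that a failure of symmetry in aggregate behaviour signals several decision makers appears, for static household demand, in Browning and Chiappori [3].

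Section 2 states the problem and Section 3 analyzes the equilibrium. Identifiability is proved in Section 4, and the estimators are treated in Section 5. Section 6 contains two examples and Section 7 concludes. Three lemmas are proved in the Appendix.

*Notation:* $\mathbb S^n$ is the set of symmetric $n\times n$ matrices, $\succeq$ is the Loewner order, and $i:j$ stands for $i,\dots,j$. The sign $\equiv$ means equality of polynomials. "Almost every" refers to Lebesgue measure, and $O_P$ denotes order in probability.

## 2 Problem formulation

An observer, with index $0$, and $p$ players act on the system
$$
x_{t+1}=Ax_t+B\Big(u^0_t+\sum_{i=1}^pC_iu^i_t\Big)+d+w_t,\qquad t=1:\nu-1, \tag{1}
$$
where $x_t\in\mathbb R^n$ and $B\in\mathbb R^{n\times m}$. Player $i$ knows the game, sees the state, and minimizes
$$
\mathbb E\Big[\sum_{t=1}^{\nu}\Big(\tfrac12x_t^TQ_ix_t+q_i^Tx_t\Big)+\sum_{t=1}^{\nu-1}\tfrac12(u^i_t)^TR_iu^i_t\Big]. \tag{2}
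$$
The players use a feedback Nash equilibrium, that is, one obtained by backward induction [1, Ch. 6]. The observer records only $y_t=x_t+v_t$. It knows neither the number of players nor any of $C_i,R_i,Q_i,q_i$.

We count time backwards, and call the transition from $t=\nu-k$ to $t+1$ *stage* $k$. Before a trial, the observer commits to a *dummy strategy*
$$
u^0_{\nu-k}=L_kx_{\nu-k}+e_k,\qquad k=1:\nu-1,
$$
which the players know. Passive observation is the case $L=0$, $e=0$. The dummy moves of [18] are the case $L=0$. If the horizon is random, as in [18], one can keep the trials of full length $\nu$.

The following assumptions hold throughout.

**Assumption 2.1 (Controllability and full rank).** $A$, $B$ and $d$ are known, $(A,B)$ is controllable, $A$ is invertible, and $B$ has full column rank.

**Assumption 2.2 (Noise and initial value).** The vectors $x_1$, $w_{1:\nu-1}$, $v_{1:\nu}$ are independent and have finite fourth moments. The noises have mean zero, $\operatorname{cov}(v_t)=\Sigma_v$ is known, and $\operatorname{cov}(x_1)\succ0$. Trials under a given dummy strategy are independent and identically distributed.

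**Assumption 2.3 (Active players).** For every player, $C_i\neq0$, $R_i\succ0$ and $0\ne Q_i\in\mathbb S^n$.

Put
$$
\Gamma_i=C_iR_i^{-1}C_i^T\succeq0,\qquad G_i=B\Gamma_iB^T .
$$
The state will depend on $(C_i,R_i)$ only through $\Gamma_i$. Multiplying (2) by a positive number changes nothing, so we normalize each cost by $\operatorname{tr}\Gamma_i=m$. We call $\theta_i=(\Gamma_i,Q_i)$ the *type* of player $i$.

Two games are *equivalent* if every type occurs equally often in both, and the vectors $q_i$ of the players of each type have the same sum in both. When the types are distinct, this only allows relabelling. Equivalent games cannot be distinguished (Proposition 3.1), so the problem is as follows.

**Problem 2.4 (IOC with hidden players).** From repeated observations of $y_{1:\nu}$ under finitely many dummy strategies, determine the game up to equivalence.

## 3 Forward problem analysis

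### 3.1 The equilibrium

Starting from $P^i_1=Q_i$ and $\eta^i_1=q_i$, consider for $k=1:\nu-1$ the recursion
$$
\Big(I+\sum_iG_iP^i_k\Big)F_k=A+BL_k, \tag{3}
$$
$$
\Big(I+\sum_iG_iP^i_k\Big)f_k=d+Be_k-\sum_iG_i\eta^i_k, \tag{4}
$$
$$
P^i_{k+1}=Q_i+F_k^T\big(P^i_k+P^i_kG_iP^i_k\big)F_k, \tag{5}
$$
$$
\eta^i_{k+1}=q_i+F_k^T\big(I+P^i_kG_i\big)\big(P^i_kf_k+\eta^i_k\big). \tag{6}
$$
Write $\Pi^i_k=B^TP^i_kB$. The game is *well-posed* under $L$ if, at every stage, $I+\sum_iG_iP^i_k$ is invertible and $R_i+C_i^T\Pi^i_kC_i\succ0$ for all $i$. It is *regular* under $L$ if, in addition,
$$
R_i+2\,C_i^T\Pi^i_kC_i\succ0\qquad\text{for all } i \text{ and } k=1:\nu-1. \tag{7}
$$
Equivalently, the eigenvalues of $\Gamma_i\Pi^i_k$, which are real, exceed $-\frac12$. Both properties are open conditions. If all $Q_i\succeq0$, then all $P^i_k\succeq0$ and (7) is automatic.

**Proposition 3.1 (Closed loop).** *A well-posed game has a unique feedback Nash equilibrium, and its state satisfies*
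$$
x_{t+1}=F_kx_t+f_k+w_t,\qquad k=\nu-t .
$$
*Equivalent games have the same closed loop $(F_k,f_k)_{k=1:\nu-1}$.*

*Proof.* Suppose that the cost-to-go of player $i$ at time $t+1$ is $\frac12x^TP^i_kx+(\eta^i_k)^Tx$ plus a constant. This is true for $k=1$. Let $\bar x$ be the right-hand side of (1) without $w_t$, and let $\lambda^i=P^i_k\bar x+\eta^i_k$. The stage problem of player $i$ is strictly convex, with optimality condition
$$
u^i_t=-R_i^{-1}C_i^TB^T\lambda^i .
$$
These conditions and (1) have a unique solution, and $\bar x=F_kx_t+f_k$ by (3) and (4). The new cost-to-go has gradient $Q_ix_t+q_i+F_k^T(I+P^i_kG_i)\lambda^i$, which gives (5) and (6).

Players of one type share $P^i_k$. By (6), the sum of their $\eta^i_k$ depends only on their number, the sum of their $q_i$, and the earlier stages of the closed loop. The last claim follows by induction on $k$. ∎

### 3.2 Analysis of the closed loop

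**Lemma 3.2.** *If the game is well-posed and every $A+BL_k$ is invertible, then, with $k=\nu-t$,*
$$
F_k=\operatorname{cov}(y_{t+1},y_t)\big(\operatorname{cov}(y_t)-\Sigma_v\big)^{-1},\qquad f_k=\mathbb Ey_{t+1}-F_k\,\mathbb Ey_t . \tag{8}
$$
*Using sample moments from $M$ trials in (8) gives estimates with error $O_P(M^{-1/2})$.*

*Proof.* By (3), each $F_k$ is invertible. Since $\operatorname{cov}(x_{t+1})\succeq F_k\operatorname{cov}(x_t)F_k^T$, all state covariances are positive definite. Independence gives (8). The rate follows from Chebyshev's inequality and the smoothness of (8) in the moments. ∎

The law of the data depends on the game only through the closed loop. Hence identifiability means that the closed loop determines the game.

**Remark 3.3.** Feedback is essential. Let $w_t=0$, $L=0$ and $\Gamma_i=I$. In an open-loop equilibrium the costates satisfy $\lambda^i_t=Q_ix_t+q_i+A^T\lambda^i_{t+1}$, and the state is driven by their sum. The trajectory thus depends only on $\sum_iQ_i$ and $\sum_iq_i$. In (5), the term $P^i_kG_iP^i_k$ prevents such a summation.

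## 4 Identifiability analysis and persistent excitation

### 4.1 Excitation by dummy feedback

In this subsection $e=0$.

**Theorem 4.1 (Identifiability of all regular games).** *Let $\nu\ge4n+3+2\log_2p$.*

*(a) Suppose that two games with at most $p$ players are regular, and have the same closed loop, for all $L$ in a nonempty open set. Then they are equivalent.*

*(b) Let $E\ge p\,(m^2+m+n^2+3n)$. Almost every choice of gain sequences $L^{(1)},\dots,L^{(E)}$ has the following property. Any two games with at most $p$ players that are regular, and have the same closed loop, under each $L^{(j)}$ are equivalent.*

The exceptional set in (b) does not depend on the games, and the gains may be arbitrarily small.

For the proof, we treat the closed loop as a free variable. By (3), it has the form $F_k=A+BK_k$. Given a type $\theta=(\Gamma,Q)$ and *any* gain sequence $K$, define $P_k$ by (5) with these $F_k$. Then $P_k$ is a polynomial in $K_{1:k-1}$. Put
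$$
H_k=P_k+P_kGP_k,\qquad \Pi_k=B^TP_kB,\qquad h(\Pi)=\Pi+\Pi\Gamma\Pi,
$$
so that $B^TH_kB=h(\Pi_k)$. We call $\theta$ *regular at* $K$ if the eigenvalues of $\Gamma\Pi_k$ exceed $-\frac12$ at every stage. For $q\in\mathbb R^n$, define
$$
\zeta_1=q,\qquad \zeta_{k+1}=q+F_k^T(I+P_kG)\zeta_k. \tag{9}
$$
Let $\ell=2n$. For $a,b\in\mathbb R^m$, define the following polynomials in $(K_{1:\ell-1},a,b)$:
$$
\alpha=a^Th(\Pi_\ell)a,\qquad \beta=a^T(I+\Pi_\ell\Gamma)B^T\zeta_\ell,\qquad \gamma=b^T\Gamma b,\qquad \xi_\theta=\gamma\alpha .
$$
By induction, $P_k$ and $\zeta_k$ have degree at most $2^k-2$ in $K$. Hence
$$
\deg(\gamma\beta)<2^{2n+1}. \tag{10}
$$
The first lemma shows that each further stage doubles the power of $\xi_\theta$ that can be seen.

**Lemma 4.2 (Repeated squaring).** *Fix $K_{1:\ell-1}$, $a$, and $v\in\mathbb R^n$ with $b=B^Tv\neq0$. Set $K_\ell=\tau av^T$, and $K_k=b(v-A^Tv)^T/\|b\|^2$ for $k>\ell$. Then, for $r\ge0$ and $N=2^r$, as $\tau\to\infty$,*
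$$
P_{\ell+1+r}=\tau^{2N}\alpha\,\xi_\theta^{N-1}vv^T+O(\tau^{2N-1}),\qquad
\zeta_{\ell+1+r}=\tau^{2N-1}\beta\,\xi_\theta^{N-1}v+O(\tau^{2N-2}).
$$

*Proof.* For $r=0$, insert $F_\ell=A+\tau Bav^T$ in (5) and (9). For $k>\ell$, the matrix $F_k$ is independent of $\tau$ and satisfies $F_k^Tv=v$. The highest powers of $\tau$ in (5) and (9) come from $P_kGP_k$ and $P_kG\zeta_k$. Since $v^TGv=\gamma$, the claim follows by induction. ∎

**Lemma 4.3 (Separation of types).** *Let $\theta$ and $\theta'$ be types that are regular at a common gain sequence. Then $\xi_\theta\not\equiv0$ and $\xi_{\theta'}\not\equiv0$. If these two polynomials are proportional, then $\theta=\theta'$.*

*Proof.* See the Appendix. ∎

**Lemma 4.4 (Independence of powers).** *Let $\xi_1,\dots,\xi_J$ be nonzero, pairwise non-proportional polynomials. Let $\beta_1,\dots,\beta_J$ be polynomials of degree at most $\rho$. If $N\ge(J-1)(\rho+J-1)$ and $\sum_j\beta_j\xi_j^N\equiv0$, then every $\beta_j\equiv0$.*

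*Proof.* See the Appendix. ∎

*Proof of Theorem 4.1.* (a) For the first game, let $\Lambda_k(K)=\sum_i\Gamma_iB^TP^i_k$, and define the polynomial map $K\mapsto L(K)$ by
$$
L_k=K_k+\Lambda_k(K)(A+BK_k).
$$
Whenever this game is well-posed under $L(K)$, its closed-loop matrices are $A+BK_k$, by (3) and induction on $k$.

Let $\mathcal K$ be the preimage of the given open set of $L$. It is open. It is also nonempty, since it contains the closed-loop gains produced by any such $L$. For $K\in\mathcal K$, both games have the closed-loop matrices $A+BK_k$, so all their types are regular at $K$.

Subtracting the two versions of (3) gives $(\Lambda_k-\Lambda'_k)(A+BK_k)=0$ on $\mathcal K$, where primes refer to the second game. Since $A+BK_k$ is invertible on a dense set, $\Lambda_k\equiv\Lambda'_k$. This polynomial identity holds for all $K$, whether or not the games are well-posed there.

Take $r=2n+1+\lceil2\log_2p\rceil$. Then $N=2^r\ge2^{2n+1}p^2$, and $k_*=\ell+1+r\le\nu-1$. Let $n_\theta$ and $n'_\theta$ count the players of type $\theta$ in the two games. Insert the gains of Lemma 4.2 in $b^T(\Lambda_{k_*}-\Lambda'_{k_*})v=0$. The coefficient of $\tau^{2N}$ gives
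$$
\sum_\theta(n_\theta-n'_\theta)\,\xi_\theta^N\equiv0 .
$$
There are at most $2p$ types, and $N\ge(2p-1)^2$. By Lemmas 4.3 and 4.4, $n_\theta=n'_\theta$ for all $\theta$.

It remains to treat the linear terms. For each type, let $q^\theta$ be the sum of the $q_i$ of that type in the first game, minus the corresponding sum in the second. Define $\zeta^\theta_k$ from the $\eta^i_k$ in the same way. For $K\in\mathcal K$, the terms with $f_k$ in (6) cancel because $n_\theta=n'_\theta$. Thus $\zeta^\theta_k$ is the polynomial (9) with $q=q^\theta$. By (4), $\sum_\theta G_\theta\zeta^\theta_k$ vanishes on $\mathcal K$, and hence identically. Multiply by $v^T$ and apply Lemma 4.2 at $k=k_*$ to get
$$
\sum_\theta\gamma_\theta\beta_\theta\,\xi_\theta^{N-1}\equiv0 .
$$
Now there are at most $p$ types, and $N-1\ge(p-1)(2^{2n+1}+p-1)$. By (10) and Lemma 4.4, $\gamma_\theta\beta_\theta\equiv0$, so $\beta_\theta\equiv0$.

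Fix $\theta$. The matrix $I+\Pi_k\Gamma$ is invertible on $\mathcal K$, so $B^T\zeta_\ell\equiv0$. The part of $B^T\zeta_{k+1}$ that is linear in $K_k$ is $(K_kB)^T(I+\Pi_k\Gamma)B^T\zeta_k$, and $K_kB$ is an arbitrary $m\times m$ matrix. By downward induction, $B^T\zeta_k\equiv0$ for all $k\le\ell$. At $K=0$, (9) then reads $\zeta_{k+1}=q^\theta+A^T\zeta_k$. Hence $(A^jB)^Tq^\theta=0$ for $j<n$, and controllability gives $q^\theta=0$.

(b) We use three standard facts about semialgebraic sets [2]. A set with empty interior has positive codimension and measure zero. Projection does not increase dimension. The dimension of a set is at most the dimension of a projection plus the largest dimension of a fibre.

Fix the numbers of players in the two games, for which there are finitely many choices. A player has fewer than $\frac12(m^2+m+n^2+3n)$ parameters $(\Gamma,Q,q)$, so a pair of games has fewer than $E$. Let $\lambda=mn(\nu-1)$.

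Let $\mathcal Z$ consist of all inequivalent pairs together with all $(L^{(1)},\dots,L^{(E)})$ under each of which both games are regular and have the same closed loop. This set is semialgebraic. By (a), its fibre over a pair is the $E$-fold product of a subset of $\mathbb R^\lambda$ with empty interior. Therefore
$$
\dim\mathcal Z<E+E(\lambda-1)=E\lambda,
$$
and the projection of $\mathcal Z$ to the space of gains has measure zero. ∎

**Proposition 4.5 (Sharpness).**

*(a) If $\nu<2+\log_2p$, there are two inequivalent regular $p$-player games, with all $Q_i\succ0$, that have the same closed loop under every dummy strategy.*

*(b) If the constant $2$ in (7) is replaced by any $\vartheta\in[1,2)$, then Theorem 4.1 fails for $n=2$, $m=1$, $p=3$, however long the horizon.*

*Proof.* (a) Take players with $\Gamma=I$, $Q=cI$, $q=0$ and $c>0$. Such games are regular under every $L$. For a given closed loop, (5) and (6) show that $P_k$ and $\eta_k$ are polynomials in $c$ of degree at most $2^{k-1}\le2^{\nu-2}<p$. By induction on $k$, the closed loop depends only on the power sums $\sum_ic_i^j$ with $j<p$. Let the $c_i$ be the roots of a polynomial with $p$ distinct positive roots. A small change in its constant term changes the roots and preserves these sums.

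(b) See Section 6.2. ∎

### 4.2 Identifiability without dummy feedback

Now let $L=0$. We use the input structure of the pursuit-evasion example in [18].

**Assumption 4.6 (Full actuation and unit weights).** $B$ is square, and $\Gamma_i=I$ for all players in all games considered.

After the change of state $x\mapsto B^{-1}x$, which preserves null sets of parameters, we may take $B=I$. Put
$$
S_k=\sum_iP^i_k,\qquad \Phi^i_k=F_k^T(I+P^i_k).
$$
By (3), $S_k=AF_k^{-1}-I$ is determined by the closed loop. Well-posedness makes $\Phi^i_k$ invertible. For $\sigma\in\{0,1\}$ and $k_0\ge1$, define
$$
X^i_{k_0}=I,\qquad X^i_{k+1}=\sigma I+\Phi^i_kX^i_k,
$$
$$
Y_k=\begin{bmatrix}X^1_k&\cdots&X^p_k\end{bmatrix},\qquad
Z_k=\begin{bmatrix}P^1_kX^1_k&\cdots&P^p_kX^p_k\end{bmatrix},\qquad
\Omega_k=Y_k^TZ_k-Z_k^TY_k .
$$
Two properties matter. First,
$$
Z_k=F_k^{-T}(Y_{k+1}-\sigma Y_{k_0})-Y_k. \tag{11}
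$$
Second, the $(i,j)$ block of the skew-symmetric matrix $\Omega_k$ is $(X^i_k)^T(P^j_k-P^i_k)X^j_k$. In particular, its diagonal blocks vanish.

Solving (6) and inserting the result in (4) gives, for the stacked vectors $f$, $q$ and $e$,
$$
\mathcal Hf+\mathcal Oq=\mathbf 1\otimes d+e. \tag{12}
$$
Here $\mathcal O$ has block rows $Y_k$ with $(\sigma,k_0)=(1,1)$. The matrix $\mathcal H$ is invertible and block lower triangular, with
$$
\mathcal H_{kk}=I+S_k,\qquad \mathcal H_{kj}=\sum_i\Phi^i_{k-1}\cdots\Phi^i_jP^i_j\quad(j<k). \tag{13}
$$

**Lemma 4.7 (Persistent excitation).** *Fix $p$, $\sigma$ and $k_0$. There is a nonzero polynomial in $(A,Q_{1:p})$ such that the following statements hold for every well-posed game at which it does not vanish, whenever the horizon contains the stages involved.*

*(i) The matrix with block rows $Y_{k_0},\dots,Y_{k_0+p-1}$ is invertible.*

*(ii) The first $n^2p(p-1)/2$ of the matrices $\Omega_{k_0},\Omega_{k_0+1},\dots$ span all skew-symmetric matrices with zero diagonal blocks.*

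*(iii) If $k_0>p$, the matrix $\mathcal R$ with blocks $\Phi^i_{k_0-1}\cdots\Phi^i_jP^i_j$, for $i=1:p$ and $j=1:k_0-1$, has rank $np$.*

*(iv) The map $\Psi:Q_{1:p}\mapsto S_{1:p}$ has an invertible derivative.*

*Proof.* See the Appendix. ∎

**Theorem 4.8 (Generic identifiability).** *Under Assumption 4.6 and with $L=0$, the following holds for almost every $A$ and almost every well-posed $Q_{1:p}$.*

*(a) Let $\nu\ge p+1$. No well-posed game with fewer than $p$ players has the same matrices $F_k$, and only finitely many well-posed tuples $Q'_{1:p}$ do.*

*(b) Let $n\ge2$ and $\nu\ge n^2p^2/2+2$. For almost every $(q_{1:p},e)$, any well-posed game with at most $p$ players and the same closed loop under $e$ is a relabelling of the given game.*

*Proof.* (a) Fix $A$ such that the polynomial of Lemma 4.7, for $(\sigma,k_0)=(1,1)$, does not vanish identically in $Q_{1:p}$. Consider $\Psi$ on the open set of well-posed tuples, now allowing $Q_i=0$. A game with fewer players is represented by adding players with $Q_i=0$ and $q_i=0$.

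The critical values of $\Psi$ form a null set by Sard's theorem. The tuples with some $Q_i=0$ also have a null image. Off a null set, $\Psi$ is a local diffeomorphism, so preimages of null sets are null. Thus, for almost every $Q_{1:p}$, the fibre through $Q_{1:p}$ is discrete and contains no tuple with a zero entry. The fibre is semialgebraic, and hence finite.

(b) Take $Q_{1:p}$ as in (a), such that Lemma 4.7 applies. Let $Q'_{1:p}$ be one of the finitely many tuples with the same $F_k$. By (12), some $q'$ reproduces $f$ if and only if
$$
(\mathcal H-\mathcal H')f+\mathcal Oq\in\operatorname{Im}\mathcal O'. \tag{14}
$$
The map $(q,e)\mapsto(q,f)$ is an affine bijection, and (14) defines a subspace. After excluding a null set of $(q,e)$, we need only consider tuples $Q'_{1:p}$ for which (14) holds for all $(q,f)$.

For such a tuple, $\operatorname{Im}\mathcal O\subset\operatorname{Im}\mathcal O'$. Both matrices have $np$ columns, and $\mathcal O$ has full column rank. Therefore $\mathcal O'=\mathcal OT$ with $T$ invertible. By (11),
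$$
Y'_k=Y_kT,\qquad Z'_k=Z_kT,\qquad \Omega'_k=T^T\Omega_kT,\qquad k=1:\nu-2 .
$$
Let $U$ be the $j$th block column of $T$, with square blocks $U_1,\dots,U_p$. The diagonal blocks of $\Omega'_k$ vanish. By Lemma 4.7(ii), $U^T\Omega U=0$ for every skew-symmetric $\Omega$ with zero diagonal blocks. Taking $\Omega$ with just two nonzero entries shows that any two rows of $U$ from different blocks are linearly dependent.

If two blocks were nonzero, $U$ would thus have rank one, whereas its rank is $n\ge2$. So exactly one block $U_i$ is nonzero. Now $Y'_1=Y_1T$ gives $U_i=I$, and $Z'_1=Z_1T$ gives $Q'_j=Q_i$. As $T$ is invertible, it is a block permutation. After relabelling, $\mathcal H'=\mathcal H$ and $\mathcal O'=\mathcal O$, and (12) gives $q'=q$. ∎

**Remark 4.9.** Part (a) needs no intervention. In part (b), the sequence $e$ may be an exogenous forcing that is known in advance. One sinusoid $e_k=\bar e\cos(\omega k)$ is enough, for almost every $(q,\bar e,\omega)$. Indeed, the excluded pairs $(q,e)$ lie in finitely many affine hyperplanes. Since the functions $\cos(\omega k)$ are linearly independent, the equation of each hyperplane becomes a nontrivial analytic equation in $(q,\bar e,\omega)$.

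## 5 The IOC algorithm

The argument for Theorem 4.8 becomes constructive if several open-loop sequences can be applied. Let Assumption 4.6 hold, with $B=I$, $L=0$ and $n\ge2$. Let $\bar p$ be a known upper bound on $p$, and suppose that
$$
\nu\ge n^2\bar p^{\,2}/2+\bar p+2. \tag{15}
$$

### 5.1 Construction and empirical approximation

Collect $M$ trials with $e=0$, and $M$ trials with $e$ equal to each of the $n(\nu-1)$ unit vectors. Put $k_0=\bar p+1$. By the *approximate kernel of dimension $s$* of a linear map, we mean the span of the $s$ right singular vectors with the smallest singular values, zeros included. If a step below is undefined, the output is arbitrary.

1. Estimate the closed loops by (8), and take $\hat F_k$ from the trials with $e=0$. By (12), the changes in $f$ caused by the unit vectors are the columns of $\mathcal H^{-1}$. Invert their estimate to obtain $\hat{\mathcal H}$.

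2. Take the submatrix of $\hat{\mathcal H}$ with block rows $k\ge k_0$ and block columns $j<k_0$. Count its singular values above $M^{-1/4}$, divide by $n$, and round down to get $\hat p$. Form the matrix of its $n\hat p$ leading left singular vectors, and call the block rows $\hat Y_k$.

3. For $k=k_0:\nu-2$, put
$$
\hat Z_k=\hat F_k^{-T}\hat Y_{k+1}-\hat Y_k,\qquad \hat\Omega_k=\hat Y_k^T\hat Z_k-\hat Z_k^T\hat Y_k .
$$
Let $\mathcal W$ be the approximate kernel of dimension $\hat pn(n-1)/2$ of the map $W\mapsto(\operatorname{tr}\hat\Omega_k^TW)_k$ on skew-symmetric matrices.

4. Let $(W_l)$ be an orthonormal basis of $\mathcal W$. Consider the map that sends an $n\hat p\times n\hat p$ matrix $C$ to the components of all $CW_l$ orthogonal to $\mathcal W$. Let $\mathcal C$ be its approximate kernel of dimension $\hat p$.

5. Project an independent standard Gaussian matrix onto $\mathcal C$. Sort the eigenvalues of the result by real part into $\hat p$ groups of $n$. Let $V_i$ be an orthonormal basis of the invariant subspace of group $i$. For $k=k_0,k_0+1$, set $\hat P^i_k=\hat Z_kV_i(\hat Y_kV_i)^{-1}$. Let $\hat Q_i$ be the symmetric part of
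$$
\hat P^i_{k_0+1}-\hat F_{k_0}^T\big(\hat P^i_{k_0}+(\hat P^i_{k_0})^2\big)\hat F_{k_0}.
$$

6. Compute $\hat{\mathcal O}$ from the $\hat Q_i$ and $\hat F_k$. Solve (12), with $e=0$, for $\hat q$ by least squares.

### 5.2 Statistical consistency analysis

**Theorem 5.1 (Statistical consistency).** *Let Assumption 4.6 and (15) hold, with $n\ge2$ and $1\le p\le\bar p$. For every well-posed game with $(A,Q_{1:p})$ outside a proper algebraic set, $\mathbb P(\hat p=p)\to1$. Moreover, after relabelling,*
$$
\|\hat Q_i-Q_i\|+\|\hat q_i-q_i\|=O_P(M^{-1/2}),\qquad i=1:p .
$$

*Proof.* We use Lemma 4.7 with $(\sigma,k_0)=(0,\bar p+1)$ for Steps 2–5, and with $(1,1)$ for Step 6.

First suppose that the moments and the rank are exact. By (13), the submatrix in Step 2 has block rows $Y_k\mathcal R$. By parts (i) and (iii) of the lemma, its rank is $np$, and $\hat Y_k=Y_kT$ for an invertible $T$. By (11), $\hat Z_k=Z_kT$ and $\hat\Omega_k=T^T\Omega_kT$. By part (ii), the kernel in Step 3 is
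$$
\mathcal W=\{W: TWT^T\text{ is skew-symmetric and block diagonal}\},
$$
which has the prescribed dimension.

Thus $C$ lies in the kernel in Step 4 exactly when left multiplication by $\tilde C=TCT^{-1}$ preserves the block diagonal skew-symmetric matrices. Since $n\ge2$, the ranges of the skew-symmetric $n\times n$ matrices span $\mathbb R^n$, so the off-diagonal blocks of $\tilde C$ vanish.

A diagonal block satisfies $x^T\tilde C_{ii}Wx=0$ for all $x$ and all skew-symmetric $W$. For $x\ne0$, the vectors $Wx$ fill $x^\perp$. Hence every $x$ is an eigenvector of $\tilde C_{ii}^T$, and this block is scalar. Conversely, all matrices $\tilde C=\operatorname{diag}(c_1I,\dots,c_pI)$ have the required property. Therefore
$$
\mathcal C=\{T^{-1}\operatorname{diag}(c_1I,\dots,c_pI)\,T: c\in\mathbb R^p\}.
$$
In Step 5 the $c_i$ are almost surely distinct. After relabelling, $TV_i$ is zero except for an invertible $i$th block. So $\hat P^i_k=P^i_k$, and (5) gives $\hat Q_i=Q_i$. Since $\mathcal O$ has full column rank, $\hat q=q$.

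Now use sample moments. By Lemma 3.2, the errors in Step 1 are $O_P(M^{-1/2})$, and so are the errors in the singular values in Step 2. Thus $\mathbb P(\hat p=p)\to1$.

Singular subspaces and invariant subspaces depend locally Lipschitz continuously on a matrix, provided the associated singular values or eigenvalues are separated from the rest [16, Ch. V]. The basis in Step 2 is therefore within $O_P(M^{-1/2})$ of some orthonormal basis of the exact column space. Compare the algorithm with the exact computation started from that basis.

An orthogonal change of this basis conjugates all matrices in Steps 3 and 4 orthogonally. The positive singular value gaps in those steps thus do not depend on the basis. The same holds for the distribution of the eigenvalue gap in Step 5, whose reciprocal is therefore $O_P(1)$. The norms of the exact spectral projections, and of the inverses in Steps 5 and 6, do not depend on the basis either. Each step consequently preserves the error bound. ∎

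The general setting of Theorem 4.1, and the single experiment of Theorem 4.8(b), also allow consistent estimation. For a game $g$, let $p(g)$ be its number of players, and let $c(g)$ list its closed loops under the dummy strategies used. Let $\hat c$ be the estimate (8), from $M$ trials per strategy.

**Proposition 5.2.** *Let $\Theta$ be a compact set of games, with a bounded number of players, that contains the true game $\bar g$. Assume one of the following.*

*(i) The horizon and gains are as in Theorem 4.1(b), all $A+BL^{(j)}_k$ are invertible, and all games in $\Theta$ have at most $p$ players and are regular under these gains.*

*(ii) The conclusion of Theorem 4.8(b) holds for $\bar g$ and $e$, and all games in $\Theta$ are well-posed and satisfy Assumption 4.6.*

*Let $\hat g$ minimize $\|\hat c-c(g)\|+p(g)M^{-1/4}$ over $\Theta$. Then $\mathbb P(p(\hat g)=p(\bar g))\to1$, and the distance from $\hat g$ to the equivalence class of $\bar g$ tends to zero in probability.*

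*Proof.* The objective at $\bar g$ is $p(\bar g)M^{-1/4}+O_P(M^{-1/2})$. Hence $p(\hat g)\le p(\bar g)$ with probability tending to one, and $c(\hat g)\to c(\bar g)$ in probability. On the compact set of games in $\Theta$ with at most $p(\bar g)$ players, $c$ is continuous, and it equals $c(\bar g)$ only on the class of $\bar g$. So $\|c(g)-c(\bar g)\|$ is bounded away from zero outside any neighbourhood of that class. ∎

### 5.3 On implementation and computational complexity

The algorithm of Section 5.1 uses the data only through sample means and covariances. It then performs inversions and decompositions of matrices whose sizes are polynomial in $n$, $\bar p$ and $\nu$. It needs no initial guess and no knowledge of the process noise covariance. The estimator of Proposition 5.2, in contrast, requires a nonconvex minimization. The bound in Theorem 5.1 is for a fixed game. We do not bound its constant, which may be large when there are many players or similar ones.

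## 6 Examples

Both examples are solved exactly.

### 6.1 A pursuit-evasion game in which both players optimize

Consider two players under Assumption 4.6, with $B=I$, any invertible $A$, and no intervention. Suppose that the pursuer and the evader satisfy $Q^{\rm p}\succeq Q^{\rm e}$, as they do when $Q^{\rm p}\succeq0\succeq Q^{\rm e}$. Summing (5) over the players gives
$$
(Q^{\rm p})^2+(Q^{\rm e})^2=F_1^{-T}(S_2-S_1)F_1^{-1}-S_1=:\Sigma .
$$
Hence $(Q^{\rm p}-Q^{\rm e})^2=2\Sigma-S_1^2$. The positive semi-definite square root is unique, so
$$
Q^{\rm p},\,Q^{\rm e}=\tfrac12\Big(S_1\pm(2\Sigma-S_1^2)^{1/2}\Big).
$$
Passive observation of the last three time points thus determines both quadratic costs, for every well-posed game in this class.

### 6.2 Indistinguishable games beyond the curvature condition

This example proves Proposition 4.5(b). Choose $0<\varepsilon<\frac14$ with $\vartheta(\frac12+\varepsilon)<1$. Let
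$$
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad d=0,\qquad \Gamma_i=1,\qquad q_i=0,
$$
and consider the inequivalent games
$$
Q_{1,2}=\operatorname{diag}(-\tfrac12\pm\varepsilon,\,1),\qquad
Q'_{1,2}=\operatorname{diag}(-\tfrac12\mp\varepsilon,\,1\pm2\varepsilon),\qquad Q_3=Q'_3=I .
$$
Put $D_{1,2}=\operatorname{diag}(0,\pm2\varepsilon)$. For $i=1,2$, we have $D_iB=0$ and
$$
Q'_i=Q_i+D_i-A^TD_iA,\qquad Q'_i+Q'_iGQ'_i=Q_i+Q_iGQ_i+D_i .
$$
By (5), $P'^i_k=P^i_k+D_i$ for all $k\ge2$ and all $K$. Also $\sum_iQ'_i=\sum_iQ_i$. The closed loops therefore agree whenever the games are well-posed.

At $K=0$ and for $i=1,2$, the recursion maps $P^i_k=\operatorname{diag}(a,b)$ to $\operatorname{diag}(-\frac12\pm\varepsilon+b,\ 1+a+a^2)$. The second entry is always at least $\frac34$, so $\Pi^i_k>0$ for $k\ge2$. At $k=1$, we have $1+\sum_i\Pi^i_1=1$ and $1+\vartheta\Pi^i_1>0$. Hence both games are well-posed, and satisfy the weakened condition, for all $L$ near $L(0)$.

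## 7 Conclusion

The state of a linear-quadratic game in feedback equilibrium can reveal the individual players, even when they share all inputs. With dummy feedback, every regular game is identifiable among regular games with at most $p$ players, over a horizon of optimal order in $p$. For generic fully actuated games with unit control weights and $n\ge2$, open-loop dummy moves suffice, and linear algebra recovers the players at rate $M^{-1/2}$.

Two questions remain open. We have not proved global uniqueness for a general number of players under purely passive observation with constant forcing, where Theorem 4.8(a) leaves finitely many candidates for the quadratic costs. Nor do we have an estimator of polynomial size for underactuated systems.

## Appendix: Deferred proofs

*Proof of Lemma 4.3.* Let both types be regular at $K^\circ$, and hence near $K^\circ$.

*Step 1.* We claim that if $\Gamma=\Gamma'$ and $h(\Pi_j)\equiv h(\Pi'_j)$ for $j=2n-1$ or $j=2n$, then $Q=Q'$. In this step we allow $Q'=0$, which is regular at every $K$.

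Note that
$$
h(\Pi)-h(\Pi')=(\tfrac12I+\Pi\Gamma)(\Pi-\Pi')+(\Pi-\Pi')(\tfrac12I+\Gamma\Pi').
$$
Near $K^\circ$, both coefficient matrices have positive spectra, so this Sylvester operator is injective. Thus $h(\Pi_k)\equiv h(\Pi'_k)$ implies $\Pi_k\equiv\Pi'_k$. The part of $\Pi_k$ that is quadratic in $K_{k-1}$ is $(K_{k-1}B)^Th(\Pi_{k-1})(K_{k-1}B)$. So $\Pi_k\equiv\Pi'_k$ implies $h(\Pi_{k-1})\equiv h(\Pi'_{k-1})$. It follows that $\Pi_k\equiv\Pi'_k$ for all $k\le2n-1$.

Let $\Delta_k=P_k-P'_k$ and
$$
E_k=H_k-H'_k=(I+P_kG)\Delta_k+\Delta_kGP'_k .
$$
Since $B^T\Delta_kB\equiv0$,
$$
B^TE_k=(I+\Pi_k\Gamma)B^T\Delta_k,\qquad k\le2n-1. \tag{16}
$$
Let $\mathcal S_j=\operatorname{Im}[B,\dots,A^jB]$. We show by induction on $j$ that $B^T\Delta_k$ vanishes identically on $\mathcal S_j$ for $k\le2n-1-j$. The case $j=0$ has been proved.

Suppose that $B^T\Delta_{k+1}x\equiv0$ for all $x\in\mathcal S_j$. The part linear in $K_k$ gives
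$$
(K_kB)^TB^TE_kAx+U^TK_kx=0,\qquad U:=B^TE_kAB .
$$
Let $x$ run over the columns of $B$, and choose $K_kB=U$. This gives $2U^TU=0$, so $U=0$. Choosing $K_kB=I$ now gives $B^TE_kAx=0$ for all $x\in\mathcal S_j$. By (16) and regularity, $B^T\Delta_kAx\equiv0$. Since $\mathcal S_{j+1}=\operatorname{Im}B+A\mathcal S_j$, the induction is complete.

As $\mathcal S_{n-1}=\mathbb R^n$, we have $B^T\Delta_k\equiv0$, and hence $E_k=\Delta_k$, for $k\le n$. At $K=0$ this yields $\Delta_k=\sum_{j<k}(A^j)^T\Delta_1A^j$. Since $A$ is invertible, $(A^jB)^T\Delta_1=0$ for $j<n$. Thus $\Delta_1=0$, which proves the claim.

Taking $Q'=0$ shows that $h(\Pi_{\ell-1})\not\equiv0$ and $h(\Pi_\ell)\not\equiv0$ for each of the two types in the lemma. In particular, $\xi_\theta$ and $\xi_{\theta'}$ are nonzero.

*Step 2.* Suppose that $\xi_\theta\equiv c\,\xi_{\theta'}$. The dependence on $b$ shows that $\Gamma$ and $\Gamma'$ are proportional, so they are equal by the normalization. Hence $h(\Pi_\ell)\equiv c\,h(\Pi'_\ell)$. By Step 1, it suffices to prove that $c=1$.

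Fix $K_{1:\ell-2}$ and $a$ such that $\mu=a^Th(\Pi_{\ell-1})a$ and $\mu'=a^Th(\Pi'_{\ell-1})a$ are nonzero, and put $s=\mu/\mu'$. With $K_{\ell-1}=\tau av^T$ and $b=B^Tv$,
$$
\Pi_\ell=\Pi^\circ+\tau(bz^T+zb^T)+\tau^2\mu\,bb^T,
$$
where $\Pi^\circ$ and $z$ do not depend on $\tau$ or $v$. The same form holds for $\Pi'_\ell$. For $b$ with $\gamma=b^T\Gamma b>0$, the coefficient of $\tau^4$ in $h(\Pi_\ell)=c\,h(\Pi'_\ell)$ gives $c=s^2$.

Set
$$
D=\Pi_\ell-s\Pi'_\ell=D^\circ+\tau(b\delta^T+\delta b^T),\qquad W=D\Gamma+\tfrac{1-s}2I,
$$
where $D^\circ$ and $\delta=z-sz'$ do not depend on $\tau$ or $v$. The identity $h(\Pi_\ell)=s^2h(\Pi'_\ell)$ becomes
$$
D+D\Gamma D+s\big(W\Pi'_\ell+\Pi'_\ell W^T\big)=0. \tag{17}
$$
Recall that $ub^T+bu^T=0$ with $b\neq0$ forces $u=0$. The coefficient of $\tau^3$ in (17) thus gives $(\delta^T\Gamma b)b+\gamma\delta=0$. Multiplying by $b^T\Gamma$ gives $\delta^T\Gamma b=0$, and so $\delta=0$.

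Hence $D$ and $W$ are constant. The coefficient of $\tau^2$ now gives $Wb=0$ for every $b$, that is, $D\Gamma=\frac{s-1}2I$. Then (17) reads $\frac{1+s}2D=0$. Either $s=-1$, or $D=0$ and $s=1$. In both cases $c=1$. ∎

*Proof of Lemma 4.4.* Suppose that some $\beta_j\not\equiv0$, and discard the terms with $\beta_j\equiv0$. Restrict to a generic line, on which the remaining polynomials stay nonzero and the $\xi_j$ stay pairwise non-proportional. Pass to a minimal linearly dependent subfamily of the $g_j=\beta_j\xi_j^N$, and call its size $J\ge2$ again. The bound on $N$ still holds.

Divide the $\xi_j$ by their greatest common divisor, and let $d_j=\deg\xi_j$. By non-proportionality, $d_*=\max_jd_j\ge1$. By minimality, the Wronskians of any $J-1$ of the $g_j$ are nonzero constant multiples of one nonzero polynomial $W$.

At any $z\in\mathbb C$, some $\xi_j$ does not vanish, and we omit that index. The remaining columns contain derivatives of order at most $J-2$, so
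$$
\operatorname{ord}_zW\ge(N-J+2)\sum_j\operatorname{ord}_z\xi_j .
$$
Sum over $z$. Then bound $\deg W$ from above by omitting an index of degree $d_*$. This gives
$$
(N-J+2)\sum_jd_j\le\deg W\le(J-1)\rho+N\Big(\sum_jd_j-d_*\Big).
$$
Since $\sum_jd_j\le Jd_*$ and $d_*\ge1$, it follows that
$$
N\le(J-1)\rho+J(J-2)<(J-1)(\rho+J-1),
$$
which is a contradiction. ∎

*Proof of Lemma 4.7.* Each statement follows from the nonvanishing of a determinant that is rational in $(A,Q_{1:p})$. It is enough to exhibit, for each statement separately, a point at which the determinant is nonzero.

For (i)–(iii), take $\tilde Q_i\succ0$, $A=\sum_i\tilde Q_i$ and $Q_i=\tau\tilde Q_i$, and let $\tau\to\infty$. Induction in (3) and (5) gives
$$
P^i_k=\tau\tilde Q_i+O(1),\qquad F_k=\tau^{-1}I+O(\tau^{-2}).
$$
Thus $\Phi^i_k\to\tilde Q_i$ and $X^i_{k_0+j}\to\chi_j(\tilde Q_i)$, where $\chi_0=1$ and $\chi_{j+1}(\lambda)=\sigma+\lambda\chi_j(\lambda)$. Each $\chi_j$ is monic of degree $j$.

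Choose $\tilde Q_i=c_iI$ with distinct $c_i>0$. The matrix in (i) tends to $[\chi_j(c_i)I]$, and $\tau^{-1}\mathcal R$ tends to $[c_i^{k_0-j+1}I]$. Vandermonde determinants prove (i) and (iii).

For (ii), choose orthonormal eigenbases for the $\tilde Q_i$ such that no two vectors from different bases are orthogonal. Let $(\lambda_a,u_a)$ and $(\lambda_b,u_b)$ be eigenpairs of different players. In these bases, the $(a,b)$ entry of $\tau^{-1}\Omega_{k_0+j}$ tends to
$$
\chi_j(\lambda_a)\chi_j(\lambda_b)\,(\lambda_b-\lambda_a)\,u_a^Tu_b .
$$
There are $n^2p(p-1)/2$ such pairs $\{a,b\}$. Consider the square matrix $[\chi_j(\lambda_a)\chi_j(\lambda_b)]$, with rows indexed by $j$ and columns by these pairs. The top-degree part of its determinant is the Vandermonde determinant of the distinct monomials $\lambda_a\lambda_b$, which is a nonzero polynomial. So the matrix is invertible for generic distinct positive eigenvalues, and (ii) follows.

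For (iv), take $A=aI$ and $Q_i=c_iI$, with distinct $c_i>0$ and small $a\ne0$. Then $P^i_k=\varphi_k(c_i)I$, where
$$
\varphi_1(c)=c,\qquad \varphi_{k+1}=c+\omega_k(\varphi_k+\varphi_k^2),\qquad \omega_k=\frac{a^2}{\big(1+\sum_i\varphi_k(c_i)\big)^2}.
$$
Let $(\delta_i)$ lie in the kernel of the derivative of $\Psi$. Then $F_{1:p}$ do not change to first order. Differentiating (5) gives $\sum_i\varphi'_k(c_i)\delta_i=0$ for $k=1:p$, where $\varphi'_k$ is the derivative in $c$ with the $\omega_k$ held fixed. It remains to show that $[\varphi'_k(c_i)]$ is invertible.

Put $\psi_0=c$ and $\psi_k=\varphi_{k+1}-\varphi_k$. Then $\psi_1=\omega_1(c+c^2)$, and for $k\ge2$,
$$
\psi_k=\omega_k(1+\varphi_k+\varphi_{k-1})\psi_{k-1}+(\omega_k-\omega_{k-1})(\varphi_{k-1}+\varphi_{k-1}^2). \tag{18}
$$
We claim that, as $a\to0$, $a^{-2k}\psi_k$ converges coefficientwise to a polynomial of degree exactly $k+1$. This is clear for $k\le1$.

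For the induction step, note that $\varphi_k\to c$ and that $a^{-2}\omega_k$ has a nonzero limit. Also $a^{-2k}(\omega_k-\omega_{k-1})$ converges, because $a^{-2(k-1)}\sum_i\psi_{k-1}(c_i)$ does. After scaling, the first term of (18) tends to a polynomial of degree $k+1\ge3$, and the second to one of degree at most $2$. This proves the claim.

After row operations and scaling, $[\varphi'_k(c_i)]$ therefore tends to a matrix of values, at distinct points, of polynomials of degrees $0,\dots,p-1$. That matrix is invertible. ∎
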